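\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Admissibility for evolution families]{A short proof of Kharou's admissibility theorem for evolution families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $D$ be a Banach space, densely and continuously embedded in a Banach space $X$, and let $A(\cdot):[0,\tau]\to\mathcal L(D,X)$ be bounded and strongly measurable. Suppose that every $A(t)$ has maximal regularity and that a relative $p$-Dini condition holds for some $p\in(1,\infty)$. Kharou proved that the equation $\dot u+A(t)u=0$ then defines an evolution family on $X$, whose admissible observation operators are exactly those admissible for all the operators $A(t)$, $0\le t<\tau$. We derive both assertions from one estimate, obtained by applying maximal regularity to $(t-s)u(t)$ and to the primitive of $u$. No trace spaces, resolvent bounds or smoothing estimates for analytic semigroups are needed. The proof covers every admissibility exponent $\theta\in(1,\infty)$, whatever the value of $p$.
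\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

We work with Banach spaces $(X,\|\cdot\|)$, $(D,\|\cdot\|_D)$ and $(Y,\|\cdot\|_Y)$, where $D\subset X$ and the inclusion is continuous with dense range.

Suppose that $-A$, with domain $D$, generates a strongly continuous semigroup $(e^{-tA})_{t\ge0}$ on $X$. Given $C\in\mathcal L(D,Y)$ and $\theta\in(1,\infty)$, the pair $(C,A)$ is called \emph{$\theta$-admissible} if there are $\ell>0$ and $\gamma>0$ with
\begin{equation}\label{adm-aut}
\int_0^\ell\|Ce^{-tA}x\|_Y^\theta\dd t\le\gamma^\theta\|x\|^\theta\qquad(x\in D).
\end{equation}
By the semigroup law, the choice of $\ell$ affects only the constant. See \cite{TW09,W89} for background.

Now let $\tau>0$, let $A(\cdot):[0,\tau]\to\mathcal L(D,X)$ be bounded and strongly measurable, and consider
\begin{equation}\label{nCP}
\dot u(t)+A(t)u(t)=0\quad\text{for a.e. }t\in[s,\tau],\qquad u(s)=x.
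\end{equation}
When this problem is solved by an evolution family $U$, the pair $(C,A(\cdot))$ is called \emph{$\theta$-admissible} if for each $s\in[0,\tau)$ there is $\gamma>0$ with
\begin{equation}\label{adm}
\int_s^\tau\|CU(t,s)x\|_Y^\theta\dd t\le\gamma^\theta\|x\|^\theta\qquad(x\in D).
\end{equation}
As in \cite{K21}, the constant may depend on $s$.

Assume that every $A(t)$ has maximal regularity and that $A(\cdot)$ satisfies the relative $p$-Dini condition. This is the condition {\bf(H)} of Section~\ref{sec:3}. Kharou showed that $U$ then exists on $X$ \cite[Theorem 3.3]{K21}, and that $(C,A(\cdot))$ is admissible if and only if $(C,A(t))$ is admissible for every $t\in[0,\tau)$ \cite[Theorem 3.8]{K21}. The proof starts from two results of Arendt, Chill, Fornaro and Poupaud \cite{ACFP07}: non-autonomous maximal regularity, and the existence of an evolution family on the trace space. It next establishes resolvent bounds that are uniform in time, and deduces from them the smoothing estimate $\|A(s)e^{-tA(s)}\|\le c/t$. Together these give
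\begin{equation}\label{old}
\|U(\cdot,s)x-e^{-(\cdot-s)A(s)}x\|_{L^\theta(s,\tau;D)}\le c\|x\|
\end{equation}
for $\theta\le p$, and the equivalence follows for these exponents. The later paper \cite{EHK22} quotes the theorem and uses the same kind of comparison to treat perturbations of $A(\cdot)$.

Of these ingredients we keep only non-autonomous maximal regularity with zero initial value, and we include its short proof. The reason the others can be dropped is that, for a solution $u$ of \eqref{nCP}, the two functions
\[
(t-s)u(t)\qquad\text{and}\qquad\int_s^tu(r)\dd r
\]
vanish at $t=s$. Maximal regularity applies to them directly, and the two resulting inequalities combine to give, for small $h$,
\begin{equation}\label{new}
\int_s^{s+h}\|(A(s)-A(t))u(t)\|\dd t\le\tfrac12\|u(s)\|.
\end{equation}
This is Lemma~\ref{key}. It yields the evolution family on $X$ (Theorem~\ref{family}). It also yields both directions of the equivalence in a single computation (Theorem~\ref{main}). That computation is valid for every $\theta\in(1,\infty)$, although \eqref{old} can fail for large $\theta$.

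Several of the tools are borrowed. The freezing argument in Lemma~\ref{mr} is standard; see \cite{PS01,ACFP07}. The function $tu(t)$ appears in \cite[Theorem 3.3(iii)]{K21}, where it gives regularity once $U$ is known to be bounded on $X$. Here we pair it with the primitive in order to prove that boundedness. Inequality \eqref{new} is a condition of Miyadera--Voigt type (see \cite[Section III.3]{EN00}), and the invariance of admissibility under perturbations of this type goes back to Hadd and Idrissi \cite{HI06}. The variation of constants formula with $A(s)$ frozen is used in \cite[Theorem 3.6]{K21} to prove one implication for $\alpha$-H\"older families and $\theta<1/(1-\alpha)$.

Section~\ref{sec:2} contains the definitions and the lemma on maximal regularity. The two theorems are proved in Section~\ref{sec:3}, and Section~\ref{sec:4} gives an example where \eqref{old} fails.

\section{Maximal regularity and evolution families}\label{sec:2}

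For $q\in(1,\infty)$ and a compact interval $J=[a,b]$ of length $|J|>0$, we use the Banach space
\[
\MR_q(J):=W^{1,q}(J;X)\cap L^q(J;D),\qquad
\|v\|_{\MR_q(J)}:=\|\dot v\|_{L^q(J;X)}+\|v\|_{L^q(J;D)},
\]
and its closed subspace $\MR_q^0(J):=\{v\in\MR_q(J):v(a)=0\}$. For $v\in\MR^0_q(J)$, H\"older's inequality gives
\begin{equation}\label{holder}
\sup_{t\in J}\|v(t)\|\le|J|^{1-1/q}\|\dot v\|_{L^q(J;X)},\qquad
\|v\|_{L^q(J;X)}\le|J|\,\|\dot v\|_{L^q(J;X)}.
\end{equation}
A bounded, strongly measurable function $B:J\to\mathcal L(D,X)$, possibly constant, defines a bounded operator
\[
L_B:\MR_q^0(J)\to L^q(J;X),\qquad L_Bv:=\dot v+B(\cdot)v.
\]

\begin{definition}
An operator $A\in\mathcal L(D,X)$ has maximal regularity, written $A\in\mathscr{MR}$, if for some $q\in(1,\infty)$ the operator $L_A$ is bijective on every compact interval.
\end{definition}

In this case $L_A^{-1}$ is bounded. Testing with $v(t)=ty$ on $[0,1]$ shows that $\|\cdot\|_D$ is equivalent to the graph norm of $A$. We take from the autonomous theory the two classical facts that underlie the statement of the theorem \cite{D00}: \emph{if $A\in\mathscr{MR}$, then $L_A$ is bijective for every $q\in(1,\infty)$, and $-A$ generates a strongly continuous semigroup on $X$.} The analyticity of this semigroup will not be used.

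\begin{remark}\label{restrict}
Suppose that $L_B$ is bijective on every subinterval of $[0,\tau]$. Extend $f\in L^q(a,b;X)$ by zero and solve $L_Bv=f$ on $[0,\tau]$. By injectivity $v=0$ on $[0,a]$, so $v$ restricts to the solution on $[a,b]$. Hence the norm of $L_B^{-1}$ on a subinterval is at most its norm on $[0,\tau]$, which is finite by the open mapping theorem.
\end{remark}

From now on $A(\cdot):[0,\tau]\to\mathcal L(D,X)$ is bounded and strongly measurable, and $L:=L_{A(\cdot)}$.

\begin{definition}
The function $A(\cdot)$ is relatively continuous if to each $\varepsilon>0$ there correspond $\delta>0$ and $\eta\ge0$ such that
\[
\|(A(t)-A(s))y\|\le\varepsilon\|y\|_D+\eta\|y\|\qquad(y\in D,\ |t-s|\le\delta).
\]
\end{definition}

Part (i) of the next lemma is the case of zero initial value in \cite[Theorem 2.7]{ACFP07}. Its proof gives (ii) at the same time.

\begin{lemma}\label{mr}
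Let $A(\cdot)$ be relatively continuous, with $A(t)\in\mathscr{MR}$ for all $t\in[0,\tau]$, and let $q\in(1,\infty)$. There are $\delta,\kappa>0$ such that, on every compact interval $J\subset[0,\tau]$,
\begin{itemize}
\item[{\rm(i)}] $L$ is bijective and $\|L^{-1}\|\le\kappa$;
\item[{\rm(ii)}] $\|L_{A(s)}^{-1}\|\le\kappa$, provided that $s\in J$ and $|J|\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $r\in[0,\tau]$, and let $\kappa_r$ bound $\|L_{A(r)}^{-1}\|$ on all subintervals of $[0,\tau]$. Take $\delta_r,\eta_r$ from relative continuity with $\varepsilon=1/(4\kappa_r)$, and decrease $\delta_r$ so that $2\delta_r\eta_r\le\varepsilon$. Let $J\subset(r-\delta_r,r+\delta_r)$, and let $B$ be either $A(\cdot)$ or a constant $A(s)$ with $s\in J$. By \eqref{holder},
\[
\|L_B-L_{A(r)}\|\le\varepsilon+\eta_r|J|\le1/(2\kappa_r).
\]
The Neumann series shows that $L_B$ is bijective on $J$, with $\|L_B^{-1}\|\le2\kappa_r$. Finitely many intervals $(r-\delta_r,r+\delta_r)$ cover $[0,\tau]$. Choose $\delta$ so that every $J$ with $|J|\le\delta$ lies in one of them. This proves (ii), and also the bijectivity of $L$ when $|J|\le\delta$.

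On a longer interval $[a,b]$, injectivity follows by advancing in steps of length $\delta$. For surjectivity, suppose that $Lv=f$ has been solved on $[a,c]$, where $a+\delta\le c<b$. Put $c':=\min\{c+\delta/2,b\}$, and take a Lipschitz function $\chi$ equal to $1$ on $[a,c-\delta/2]$ and to $0$ on $[c,b]$. Solve $Lw=f-L(\chi v)$ in $\MR^0_q(c-\delta/2,c')$ and extend $w$ by zero to the left. Then $\chi v+w$ is a solution on $[a,c']$. Starting from $c=a+\delta$, we reach $b$ in finitely many steps. Remark~\ref{restrict} gives the bound in (i).
\end{proof}

The spaces $\MR_q^0(J)$ decrease as $q$ increases, so the inverses in (i) agree for different exponents. In particular,
\begin{equation}\label{allq}
v\in\MR^0_q(J),\ Lv\in L^\infty(J;X)\quad\Longrightarrow\quad v\in\MR^0_r(J)\ \text{ for all }r\in(1,\infty).
\end{equation}

\begin{definition}
A solution of \eqref{nCP} is a function $u\in C([s,\tau];X)$ that belongs, for some $q\in(1,\infty)$, to $\MR_q(a,\tau)$ for all $a\in(s,\tau)$ and satisfies \eqref{nCP}. An evolution family on $X$ is a family $(U(t,s))_{0\le s\le t\le\tau}$ in $\mathcal L(X)$, strongly continuous in $(t,s)$, with $U(s,s)=I$ and $U(t,r)U(r,s)=U(t,s)$ for $s\le r\le t$.
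\end{definition}

\section{Main results}\label{sec:3}

The hypothesis is that of \cite{K21}.

\begin{definition}
Let $p\in(1,\infty)$. The relative $p$-Dini condition holds for $A(\cdot)$ if
\begin{equation}\label{dini}
\|(A(t)-A(s))y\|\le\omega(|t-s|)\|y\|_D+\eta\|y\|\qquad(y\in D,\ s,t\in[0,\tau]),
\end{equation}
where $\eta\ge0$, the function $\omega:[0,\tau]\to[0,\infty)$ is continuous, $\omega(0)=0$, and
\[
W:=\Big(\int_0^\tau\Big(\frac{\omega(t)}t\Big)^p\dd t\Big)^{1/p}<\infty.
\]
\end{definition}

\begin{itemize}
\item[{\bf(H)}] Every $A(t)$, $t\in[0,\tau]$, belongs to $\mathscr{MR}$, and the relative $p$-Dini condition holds for some $p\in(1,\infty)$.
\end{itemize}
Since \eqref{dini} implies relative continuity, Lemma~\ref{mr} applies under {\bf(H)}. Both theorems rest on the following estimate.

\begin{lemma}\label{key}
Assume {\bf(H)} and let $1/p+1/q=1$. There are $h,M>0$ with the following property. If $s\in[0,\tau)$ and $u\in\MR_q(s,\tau)$ solves \eqref{nCP}, then
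\begin{equation}\label{small}
\int_s^{\min\{s+h,\tau\}}\|(A(s)-A(t))u(t)\|\dd t\le\tfrac12\|x\|
\end{equation}
and $\|u(t)\|\le M\|x\|$ for all $t\in[s,\tau]$.
\end{lemma}

\begin{proof}
Take $\delta,\kappa$ from Lemma~\ref{mr}. Let $J=[s,s+\ell]$ with $0<\ell\le\min\{\delta,\tau-s\}$, and write $\|\cdot\|_r$ for the norm of $L^r(J;X)$. Put
\[
g(t):=(A(s)-A(t))u(t),\qquad v(t):=(t-s)u(t),\qquad z(t):=\int_s^tu(r)\dd r.
\]
Then $v,z\in\MR_q^0(J)$. The product rule, and integration of $\dot u+A(s)u=g$, give
\[
\dot v+A(t)v=u,\qquad\dot z+A(s)z=x+\int_s^tg(r)\dd r.
\]
Since $\dot z=u$, the two parts of Lemma~\ref{mr} yield
\begin{equation}\label{two}
\|v\|_{\MR_q(J)}\le\kappa\|u\|_q,\qquad\|u\|_q\le\kappa\ell^{1/q}\big(\|x\|+\|g\|_1\big).
\end{equation}
By \eqref{dini}, H\"older's inequality and \eqref{two},
\[
\|g\|_1\le W\|v\|_{L^q(J;D)}+\eta\tau^{1/p}\|u\|_q\le K\ell^{1/q}\big(\|x\|+\|g\|_1\big),
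\]
where $K:=\kappa(\kappa W+\eta\tau^{1/p})$. Fix $h\in(0,\delta]$ with $Kh^{1/q}\le1/3$, and let $\ell\le h$. As $\|g\|_1$ is finite, we obtain $\|g\|_1\le\frac12\|x\|$, which is \eqref{small}. Now \eqref{holder} and \eqref{two} give
\[
\ell\,\|u(s+\ell)\|=\|v(s+\ell)\|\le\ell^{1/p}\|\dot v\|_q\le\tfrac32\kappa^2\ell\,\|x\|.
\]
Applying this on consecutive intervals of length at most $h$, we may take $M:=\max\{1,\frac32\kappa^2\}^{\lceil\tau/h\rceil}$.
\end{proof}

The evolution family is now obtained by density.

\begin{thm}\label{family}
Assume {\bf(H)}. There is a bounded evolution family $U$ on $X$ such that, for all $s\in[0,\tau)$ and $x\in X$, the function $U(\cdot,s)x$ is the unique solution of \eqref{nCP}. For each $q\in(1,\infty)$ there is a constant $K_q$, independent of $s$ and $x$, such that
\begin{equation}\label{weighted}
\|(\cdot-s)U(\cdot,s)x\|_{\MR_q(s,\tau)}\le K_q\|x\|.
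\end{equation}
If $x\in D$, then $U(\cdot,s)x\in\MR_q(s,\tau)$ for every $q\in(1,\infty)$.
\end{thm}

\begin{proof}
\emph{Existence.} For $x\in D$ and $s\le t$, set
\[
U(t,s)x:=x-L^{-1}\big[\mathbf 1_{[s,\tau]}A(\cdot)x\big](t),
\]
the inverse being taken on $[0,\tau]$. By Remark~\ref{restrict} and \eqref{allq}, this function of $t$ solves \eqref{nCP} and lies in every $\MR_q(s,\tau)$. It is jointly continuous in $(t,s)$ by \eqref{holder}, because the bracket depends continuously on $s$ in $L^q(0,\tau;X)$. Lemma~\ref{key} gives $\|U(t,s)x\|\le M\|x\|$. So $U$ extends to a bounded, strongly continuous family on $X$.

For $x\in D$, the product rule gives
\[
(\cdot-s)U(\cdot,s)x=L^{-1}[U(\cdot,s)x]\quad\text{on }[s,\tau].
\]
Both sides are continuous in $x$ from $X$ to $C([s,\tau];X)$, so the identity holds for all $x\in X$. It implies \eqref{weighted} and, after division by $t-s$, that $U(\cdot,s)x$ solves \eqref{nCP}.

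\emph{Uniqueness.} Let $u$ be a solution with $u(s)=0$. Apply \eqref{allq} to $(\cdot-a)u$ on $[a,\tau]$, for arbitrary $a\in(s,\tau)$. This shows that $u\in\MR_q(b,\tau)$ for all $q\in(1,\infty)$ and all $b\in(s,\tau)$. By Lemma~\ref{key}, $\|u(t)\|\le M\|u(b)\|$ for $s<b<t$. Letting $b\downarrow s$ gives $u=0$. The identity $U(t,r)U(r,s)=U(t,s)$ follows from uniqueness.
\end{proof}

By uniqueness, $U$ extends the family defined on the trace space in \cite{ACFP07}, so it is the family considered in \cite{K21}. We turn to the admissibility theorem.

\begin{thm}\label{main}
Assume {\bf(H)}, and let $C\in\mathcal L(D,Y)$ and $\theta\in(1,\infty)$. For each $s\in[0,\tau)$, the estimate \eqref{adm} holds for some $\gamma$ if and only if $(C,A(s))$ is $\theta$-admissible. In particular, $(C,A(\cdot))$ is $\theta$-admissible if and only if $(C,A(t))$ is $\theta$-admissible for all $t\in[0,\tau)$.
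\end{thm}

\begin{proof}
Fix $s$, and put $\ell:=\min\{h,\tau-s\}$, $T(t):=e^{-tA(s)}$ and $V(t):=U(s+t,s)$. By \eqref{weighted},
\[
\|CU(\cdot,s)x\|_{L^\theta(s+\ell,\tau;Y)}\le\ell^{-1}K_\theta\|C\|\,\|x\|,
\]
so only the first interval of length $\ell$ matters. Write $\|\cdot\|_\theta$ for the norm of $L^\theta(0,\ell;Y)$, and define $a,b\in[0,\infty]$ by
\[
a:=\sup\|CT(\cdot)x\|_\theta,\qquad b:=\sup\|CV(\cdot)x\|_\theta,
\]
with suprema over $x\in D$, $\|x\|\le1$. It suffices to prove that
\begin{equation}\label{compare}
\tfrac12a\le b\le\tfrac32a.
\end{equation}

To work with finite quantities, we average in time. For $\varepsilon>0$ let
\[
(m_\varepsilon f)(t):=\frac1\varepsilon\int_{\max\{t-\varepsilon,0\}}^tf(r)\dd r.
\]
Define $a_\varepsilon,b_\varepsilon$ like $a,b$, with $m_\varepsilon$ applied inside the norms. The operators $m_\varepsilon$ are contractions on $L^\theta(0,\ell;Y)$ and tend strongly to the identity as $\varepsilon\downarrow0$. Hence $a=\sup_\varepsilon a_\varepsilon$ and $b=\sup_\varepsilon b_\varepsilon$.

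For $y\in X$ we have $A(s)\int_{t_1}^{t_2}T(r)y\dd r=T(t_1)y-T(t_2)y$. Therefore $T_\varepsilon(t)y:=m_\varepsilon[T(\cdot)y](t)$ defines a bounded, strongly continuous function $T_\varepsilon:[0,\ell]\to\mathcal L(X,D)$. It follows that $a_\varepsilon<\infty$ and, by density, that
\[
\|CT_\varepsilon(\cdot)y\|_\theta\le a_\varepsilon\|y\|\qquad(y\in X).
\]

Let $x\in D$ and $g(t):=(A(s)-A(s+t))V(t)x$. The function $V(\cdot)x\in\MR_\theta(0,\ell)$ solves $\dot u+A(s)u=g$, so
\[
V(t)x-T(t)x=\int_0^tT(t-r)g(r)\dd r.
\]
Apply $m_\varepsilon$ and use Fubini's theorem in $X$. This replaces $T$ by $T_\varepsilon$, and all the resulting integrals converge in $D$. We may therefore apply $C$ to obtain
\[
m_\varepsilon[CV(\cdot)x](t)-m_\varepsilon[CT(\cdot)x](t)=\int_0^tCT_\varepsilon(t-r)g(r)\dd r.
\]
By Minkowski's integral inequality and \eqref{small}, the $L^\theta$-norm of the right-hand side is at most
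\[
a_\varepsilon\int_0^\ell\|g(r)\|\dd r\le\tfrac12a_\varepsilon\|x\|.
\]
Thus $|b_\varepsilon-a_\varepsilon|\le\frac12a_\varepsilon$, that is, $\frac12a_\varepsilon\le b_\varepsilon\le\frac32a_\varepsilon$. Taking the supremum over $\varepsilon$ proves \eqref{compare}.
\end{proof}

\begin{remark}
Suppose that every $A(t)$ has maximal regularity and that $A(\cdot)$ is H\"older continuous in $\mathcal L(D,X)$, of order $\alpha\in(0,1)$. Then {\bf(H)} holds for $1<p<1/(1-\alpha)$. Hence Theorem~\ref{main} contains \cite[Theorem 3.6]{K21} and removes the restriction $\theta<1/(1-\alpha)$ made there.
\end{remark}

\section{Example}\label{sec:4}

We show that \eqref{old} can fail for exponents covered by Theorem~\ref{main}. Let $\tau=1$ and $X=Y=\ell^2$, with unit vectors $(e_n)_{n\ge1}$. Let $\Lambda$ be the diagonal operator $\Lambda e_n=ne_n$ on its maximal domain $D$, normed by $\|x\|_D:=\|\Lambda x\|$. For $\alpha\in(0,1)$ put
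\[
A(t):=(1+t^\alpha)\Lambda.
\]
These operators are positive and self-adjoint, so they have maximal regularity \cite{dS64}. Thus {\bf(H)} holds with $\omega(t)=t^\alpha$, $\eta=0$ and any $p\in(1,1/(1-\alpha))$.

Let $\theta\ge2$ and $C:=\Lambda^{1/\theta}$. The triangle inequality in $L^{\theta/2}(0,1)$ gives
\[
\|Ce^{-\cdot A(s)}x\|_{L^\theta(0,1;Y)}^2\le\sum_{n\ge1}|x_n|^2\Big(\int_0^\infty ne^{-\theta nt}\dd t\Big)^{2/\theta}\le\|x\|^2\qquad(x\in D).
\]
By Theorem~\ref{main}, $(C,A(\cdot))$ is $\theta$-admissible. On the other hand,
\[
U(t,0)e_n=\exp\Big(-nt-\frac{nt^{1+\alpha}}{1+\alpha}\Big)e_n.
\]
For $n\ge2$ and $1/n\le t\le2/n$ we get
\[
\|U(t,0)e_n-e^{-tA(0)}e_n\|_D\ge ne^{-2}\big(1-e^{-n^{-\alpha}/2}\big)\ge\tfrac14e^{-2}n^{1-\alpha}.
\]
So for $s=0$ and $x=e_n$, the left-hand side of \eqref{old} is at least $\frac14e^{-2}n^{1-\alpha-1/\theta}$. This is unbounded in $n$ whenever $\theta>1/(1-\alpha)$.

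\end{document}
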